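\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Ker}{Ker}

\title[Weak RIP and weak Null Space Property]{The weak Restricted Isometry Property implies the weak Null Space Property, with a sharp power loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A matrix $X\in\R^{n\times p}$ has the weak, or statistical, Restricted Isometry Property (RIP) if most of its submatrices with $s$ columns have their singular values in a fixed interval $[a,\kappa a]$. We determine what this property alone implies for $\ell_1$ minimization. If the proportion of exceptional submatrices is $o(s/p)$, then a robust Null Space Property holds on most supports of size $k$ whenever
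\[
\log p\le k\le c\,s\,\big(s/(2\kappa p)\big)^{C(\kappa-1)^2}.
\]
Basis Pursuit then stably recovers every vector on these supports. There is no assumption on the coherence, on the signs, or on the size of $\kappa$. We also show that the loss of a power of $s/p$, which has no counterpart for the usual RIP, is unavoidable: for polynomially small exceptional proportions, the exponent $(\kappa-1)^2$ has the right order for every $\kappa>1$. For superpolynomially small exceptional proportions, the loss drops to $p^{o(1)}$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}
Compressed Sensing aims at recovering a sparse vector $\beta\in\R^p$ from $n\ll p$ measurements $y=X\beta+e$, where $\|e\|_2\le\sigma$. The standard estimator is Basis Pursuit,
\begin{equation}\label{bp}
\min_{x\in\R^p}\ \|x\|_1\quad\text{s.t.}\quad\|y-Xx\|_2\le\sigma .
\end{equation}
Its theory rests on one implication. If all submatrices of $X$ with $s$ columns are well conditioned (the RIP), then $X$ has the Null Space Property (NSP) at an order proportional to $s$, and \eqref{bp} succeeds \cite{CT,FR}.

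For a given deterministic matrix, the RIP is usually out of reach at the sparsities of interest. It is much easier to show that \emph{most} submatrices are well conditioned, and this can also be tested by sampling. This weak RIP has been established for large classes of matrices \cite{Tr1,Tr2,GH,CD,BMW}. It says that least squares is stable on a typical support when that support is known. Does it also allow Basis Pursuit to succeed when the support is unknown?

Chr\'etien and Ho \cite{CH} pointed out that results on the weak RIP stop short of any form of the NSP. They introduced a weak NSP, required on most supports only, and approached it by appending columns to a well conditioned random submatrix. Their perturbation bounds require the coherence $\mu$ to be $O(s^{-2})$, a range in which Gershgorin's theorem already gives the full RIP.

\subsection{Goal of the paper}
We prove that the weak RIP implies the weak NSP with no other hypothesis, and we find the price of this implication in the compressive regime $s\ll p$. Let $\kappa$ be the condition number in the weak RIP.
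\begin{itemize}
\item The sparsity need only be reduced by a factor $(s/p)^{C(\kappa-1)^2}$, up to a constant depending on $\kappa$ (Theorem \ref{main}).
\item A factor of this form is necessary for every $\kappa>1$, even if only a proportion $p^{-100}$ of the submatrices is exceptional (Theorem \ref{sharp}). In particular, the weak RIP can hold at an order proportional to $n$, with a constant as close to $1$ as one likes, while Basis Pursuit fails on most supports of size $n^{1-\gamma}$ for some $\gamma>0$.
\item The power loss disappears when the exceptional proportion is superpolynomially small. More generally, the RIP of any order tending to infinity, together with a bound on $\|X\|$, can replace small coherence (Theorem \ref{local}).
\end{itemize}

As in \cite{CH}, the difficulty is to control the extra columns that enter the analysis, since they are not chosen uniformly at random. We choose them as the active set of a convex program with Gaussian input. Such a set is unlikely to contain any prescribed set of columns of moderate norm. The method of Park and Pham \cite{PP} then shows that it is almost as well conditioned as a uniform random set.

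\subsection{Additional notation}
We write $[p]=\{1,\dots,p\}$. The columns of $X$ are denoted by $X_j$, the submatrix indexed by $T\subset[p]$ by $X_T$, the transpose by $X^t$ and the operator norm by $\|X\|$. The columns need not be normalized. The coordinate projection onto $T$ is $P_T$, and $h_T=P_Th$. The letters $c,C$ denote positive absolute constants which may change from line to line.

Throughout, $g$ is a standard Gaussian vector. For a nonempty bounded set $H$ of vectors, let
\[
w(H)=\E\sup_{h\in H}|\la g,h\ra|,\qquad \rad(H)=\sup_{h\in H}\|h\|_1 .
\]
If $H$ is finite, then $w(H)\le\sqrt{2\log(2|H|)}\max_{h\in H}\|h\|_2$.

A \emph{$\rho$-random} subset contains each element independently with probability $\rho$. Given its size, it is uniformly distributed. A binomial variable with integer mean $k$ has median $k$. Hence, for any family $\mathcal B$ of $k$-subsets of $[p]$,
\begin{equation}\label{transfer}
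\bP\big(\text{a $(k/p)$-random subset of $[p]$ contains a member of }\mathcal B\big)\ge\tfrac12\,|\mathcal B|\Big/\binom pk .
\end{equation}

\section{Background}

\subsection{Weak NSP and weak RIP}

\subsubsection{Weak Null Space Property}
\begin{defi}
The matrix $X$ satisfies weak-NSP$(k,\tau,\eta')$ if all but a proportion at most $\eta'$ of the sets $T\subset[p]$ of size $k$ satisfy
\begin{equation}\label{nsp}
\|h_T\|_1\le\tfrac14\|h\|_1+\tau\sqrt k\,\|Xh\|_2\qquad\text{for all }h\in\R^p .
\end{equation}
\end{defi}

Let $T$ satisfy \eqref{nsp}, let $\hat\beta$ solve \eqref{bp}, and put $h=\hat\beta-\beta$. From $\|\hat\beta\|_1\le\|\beta\|_1$ we get $\|h\|_1\le2\|h_T\|_1+2\|\beta_{T^c}\|_1$. Since $\|Xh\|_2\le2\sigma$, it follows that
\[
\|\hat\beta-\beta\|_1\le4\|\beta_{T^c}\|_1+8\tau\sqrt k\,\sigma .
\]
This holds for all $\beta$ and $e$ at once, so both may depend on $T$. When $\sigma=0$, every vector supported on $T$ is recovered exactly.

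\subsubsection{Weak Restricted Isometry Property}
\begin{defi}
Let $0<a\le b$ and $\kappa=b/a$. A set $T\subset[p]$ is \emph{good} if
\[
a\|x\|_2\le\|Xx\|_2\le b\|x\|_2\qquad\text{for all $x$ supported on }T.
\]
The matrix $X$ satisfies weak-RIP$(s,a,b,\eta)$ if all but a proportion at most $\eta$ of the sets of size $s$ are good.
\end{defi}
Note that subsets of good sets are good.

The weak NSP of \cite{CH} is stated as $\|h_T\|_2\le K\|h_{T^c}\|_1/\sqrt k$ on $\Ker X$. We use the $\ell_1$ form because it is the one that governs exact recovery, and because the $\ell_2$ form cannot follow from the weak RIP. Indeed, let $X$ be block diagonal, each block consisting of the $d+1$ unit vertices of a regular simplex in $\R^d$, with $d\approx\log^2p$. A typical set of size $p/20$ occupies at most half of each block, so the weak RIP holds with $\kappa=2$. But the indicator vector of each block lies in $\Ker X$, so the $\ell_2$ inequality fails for every $T$ once $k>K^2d^2$.

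\subsection{On the relationship between RIP and NSP}
For $\eta=0$ we recover the usual RIP. The classical argument then gives \eqref{nsp} for all $T$ of size $k\le cs/\kappa^2$, with $\tau=C/a$; see \cite{CT} and \cite[Chapter 6]{FR}. It applies the RIP to the sets carrying the largest entries of $h$. These sets are chosen by an adversary, so the weak RIP gives no information on them.

\subsection{On the relationship between weak RIP and recovery}
The recovery theorems of Tropp \cite{Tr1} and of Cand\`es and Plan \cite{CP} combine the weak RIP with two further ingredients. The signs of $\beta$ are random, and the normalized columns satisfy
\[
\max_{j\notin T}\|X_T^tX_j\|_2\le c/\sqrt{\log p}.
\]
Barg, Mazumdar and Wang \cite{BMW} isolate this bound as a separate statistical incoherence condition. The weak RIP supplies it only when $\kappa-1=O(1/\sqrt{\log p})$.

More recently, Chen, Zhang, Ji, Dong and Liu proved the NSP on random supports of linear size when $X$ consists of a fixed fraction of random rows of a flat unitary matrix \cite{C1}. They also obtained the Gaussian phase transition, for random signs, when $n/p$ tends to a limit in $(0,1)$ and the projection onto the row space satisfies an $\ell_4$ delocalization bound \cite{C2}. These results are more precise than ours for the matrices they cover, but they rely on flatness and on $n$ being proportional to $p$.

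Several of our tools have precedents. Odd Lipschitz residuals of a Gaussian vector are used in \cite{C1}. Nonexpansive residuals, and the thinning of a random support followed by contraction, are used in \cite{C2}. The use of contraction for sampling $\ell_1$ norms goes back to Talagrand \cite{Ta}.

\section{Main results: weak RIP implies weak NSP}

\subsection{The implication}

\begin{theo}\label{main}
There is an absolute constant $C_0$ with the following property. Let $X\in\R^{n\times p}$ satisfy weak-RIP$(s,a,b,\eta)$, let $\kappa=b/a$, and let $k$ be an integer with
\begin{equation}\label{range}
1\le k\le\frac{s}{C_0}\Big(\frac{s}{2\kappa p}\Big)^{C_0(\kappa-1)^2}.
\end{equation}
Then $X$ satisfies weak-NSP$(k,C_0/a,\eta')$ with
\[
\eta'=C_0\,\frac ps\,\big(\eta+e^{-k}\big).
\]
\end{theo}

\begin{proof}
Rescale so that $a=1$ and $b=\kappa$. The constants $C$ below do not depend on $C_0$. Put
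\[
m=\lceil4p/s\rceil\le5p/s,\qquad\eta_0=\eta+e^{-k},\qquad M=\lfloor1/(8m\eta_0)\rfloor .
\]
If $M=0$, then $40(p/s)\eta_0>1$ and there is nothing to prove. So assume $M\ge1$. Then $\eta<s/p$, so each index belongs to a good set, and all columns have norm at most $\kappa$.

\emph{Step 1: taking copies.} By Chernoff's bound, a $(2/m)$-random subset of $[p]$ has more than $s$ elements with probability at most $e^{-s/6}\le e^{-k}$. It is therefore good with probability at least $1-\eta_0$. Let $\tilde X$ be the block diagonal matrix made of $M$ copies of $X$. A set is good for $\tilde X$ if its trace on each copy is good for $X$. Since $M\eta_0\le1/(8m)$, the matrix $\tilde X$ satisfies hypothesis (H) of Section \ref{widths}.

Let $T$ be a $(1/m)$-random set of columns of $\tilde X$, with traces $T_1,\dots,T_M$. With probability at least $3/4-Me^{-k}\ge2/3$, the conclusion of Proposition \ref{restricted} holds for $\tilde X$ and $T$, and $|T_i|\le s$ for all $i$. Fix such a $T$.

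\emph{Step 2: witnesses.} Let $\mathcal B$ be the family of $k$-subsets of $[p]$ which violate \eqref{nsp} with $\tau=C_0$. For $B\in\mathcal B$, choose $h^B$ such that
\[
\|(h^B)_B\|_1>1=\tfrac14\|h^B\|_1+C_0\sqrt k\,\|Xh^B\|_2 .
\]
Let $H\subset\R^{Mp}$ consist of $0$ and of the vectors $h^B$ placed in the $i$th copy, for all $i$ and all $B\in\mathcal B$ with $B\subset T_i$. Put $\rho=km/p$, so that $\rho\le5k/s\le1/2$. Since $M\le e^k$, we have $|H|\le2e^k(es/k)^k\le2(5e^2/\rho)^k$. Hence
\[
\rad(H)\le4,\qquad w(\tilde XH)\le\frac{\sqrt{2\log(2|H|)}}{C_0\sqrt k}\le\frac{C}{C_0}\sqrt{\log(1/\rho)} .
\]

\emph{Step 3: thinning.} Let $V$ be a $\rho$-random subset of $T$. Lemma \ref{thin} and Proposition \ref{restricted} give
\[
\E\Big[\max_{h\in H}\|h_V\|_1\,\Big|\,T\Big]\le4\rho+C(\kappa-1)\sqrt{\frac{\log(\kappa m)}{\log(1/\rho)}}+\frac C{C_0}.
\]
By \eqref{range} and $\kappa m\le(2\kappa p/s)^3$, we have $\rho\le5/C_0$ and $\log(1/\rho)\ge\frac13C_0(\kappa-1)^2\log(\kappa m)$. The right-hand side is thus at most $1/4$ if $C_0$ is large enough.

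If a trace of $V$ contains a member of $\mathcal B$, then $\max_{H}\|h_V\|_1>1$. By Markov's inequality, and averaging over $T$, no trace of $V$ contains a member of $\mathcal B$ with probability at least $\frac23\cdot\frac34=\frac12$. Unconditionally, these traces are $M$ independent $(k/p)$-random sets. If $\zeta=|\mathcal B|/\binom pk$, then \eqref{transfer} yields $(1-\zeta/2)^M\ge1/2$. Therefore
\[
\zeta\le2/M\le32m\eta_0\le160(p/s)\eta_0 .\qedhere
\]
\end{proof}

In particular, $k$ can be taken proportional to $s$ as soon as $(\kappa-1)^2\log(2p/s)$ is bounded.

The factor $p/s$ in front of $\eta$ cannot be removed. The matrix $[I_{p-1},e_1]$ satisfies weak-RIP$(s,1,1,(s/p)^2)$, and \eqref{nsp} fails on the proportion $k/p$ of supports which contain the index $1$.

\subsection{The power loss is necessary}

\begin{theo}\label{sharp}
Fix $\kappa>1$ and $\alpha\ge1$. There is a sequence of matrices with $p\to\infty$, and there are integers $s,k$ with $k\ge p^{\Omega(1)}$ and $s/p\le p^{-\Omega(1)}$, such that
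\begin{enumerate}
\item[(i)] $X$ satisfies weak-RIP$(s,a,b,p^{-\alpha})$ with $b/a=\kappa$;
\item[(ii)] $k\le s\,(s/p)^{c(\kappa-1)^2/\alpha}$;
\item[(iii)] a proportion $1-o(1)$ of the sets of size $k$ support a vector $\beta$ which does not minimize $\|x\|_1$ subject to $Xx=X\beta$.
\end{enumerate}
If $\kappa\le2$, the columns have unit norm and $s\ge c(\kappa-1)^2n$.
\end{theo}

\begin{proof}
Fix the parameters
\[
\kappa_0=\min\{\kappa,2\},\quad\Lambda=\frac\kappa{\kappa_0},\quad v=\frac{\kappa_0-1}{16},\quad u=\frac v{4\Lambda\sqrt\alpha},\quad d=\Big\lceil\frac{65\alpha}{v^2}\Big\rceil .
\]
Let $N\to\infty$, and put $N_0=\lfloor v^2N\rfloor$, $D=\lceil e^{2u^2N}\rceil$ and $L=\lceil D^{\Lambda^2}\rceil$. Note that $e^{-v^2N/2}=L^{-4\alpha+o(1)}$.

\emph{Step 1: one block.} Let $\Gamma$ have $2D$ independent columns, uniform on the unit sphere of $\R^N$. The singular values of an $N\times N_0$ standard Gaussian matrix lie in $[(1-2v)\sqrt N,(1+2v)\sqrt N]$ with probability at least $1-2e^{-v^2N/2}$ \cite[Theorem II.13]{DS}. Its column norms then lie in the same interval, and $(1+2v)/(1-2v)\le\sqrt{\kappa_0}$. By Markov's inequality, the following holds with probability at least $1/2$.
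\begin{enumerate}
\item[(a)] All but a proportion $4e^{-v^2N/2}$ of the submatrices of $\Gamma$ with $N_0$ columns have their singular values in $[\kappa_0^{-1/2},\kappa_0^{1/2}]$.
\end{enumerate}
The same bound then holds for submatrices with fewer columns.

The second property is the usual inradius bound for random polytopes. For a unit vector $z$, the cap $\{x:\la x,z\ra\ge u\}$ has measure $(1-u^2)^{N/2+o(N)}\ge D^{-1/2}$. Take a $(u/2)$-net of the sphere with at most $(5/u)^N$ points. With probability at least $1-(5/u)^Ne^{-\sqrt D}=1-o(1)$, the cap of every net point contains one of the last $D$ columns. Every unit vector then has scalar product at least $u/2$ with one of these columns, which gives the following.
\begin{enumerate}
\item[(b)] The convex hull of the last $D$ columns contains the centered ball of radius $u/2$.
\end{enumerate}
Fix $\Gamma$ satisfying (a) and (b), and multiply its last $D$ columns by $\Lambda$. Let $X$ be the block diagonal matrix made of $L$ copies of the result. Thus $n=LN$ and $p=2DL\le2L^2$. Set
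\[
a=\kappa_0^{-1/2},\qquad b=\Lambda\kappa_0^{1/2},\qquad s=\lfloor LN_0/8\rfloor,\qquad k=\lfloor L^{1-1/(2d)}\rfloor .
\]

\emph{Step 2: weak RIP.} A uniform set of size $s$ has at least $N_0$ elements in a given block with probability at most $\binom{2D}{N_0}(s/p)^{N_0}\le(e/8)^{N_0}\le e^{-N_0}$. Given its size, its trace on the block is uniform. By (a), the set fails to be good with probability at most
\[
L\big(e^{-N_0}+4e^{-v^2N/2}\big)=L^{1-4\alpha+o(1)}\le p^{-\alpha}.
\]
This is (i).

\emph{Step 3: failure of recovery.} Suppose that $T$ contains $d$ of the first $D$ columns of some block. By averaging over signs, there is a $\pm1$ vector $\beta$ on these $d$ indices with $\|X\beta\|_2\le\sqrt d$. By (b), $X\beta=Xx$ for some $x$ with
\[
\|x\|_1\le\frac{2\sqrt d}{\Lambda u}=\frac{8\sqrt{\alpha d}}v<d=\|\beta\|_1 .
\]
A $(k/2p)$-random set meets the first $D$ columns of a block in a binomial number of elements, with mean $k/(4L)\to0$. This number is at least $d$ with probability at least $c_dL^{-1/2}$, where $c_d>0$ depends only on $d$. The $L$ blocks are independent, so this happens in some block with probability $1-o(1)$. The set also has at most $k$ elements with probability $1-o(1)$. Completing it to a uniform set of size $k$ proves (iii).

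Finally, $s\ge2L$ for large $N$, so $s/p\ge1/D$ and
\[
k\le sD^{-\Lambda^2/(2d)}\le s(s/p)^{\Lambda^2/(2d)} .
\]
Since $v\Lambda\ge(\kappa-1)/32$, we have $\Lambda^2/(2d)\ge c(\kappa-1)^2/\alpha$, which gives (ii). If $\kappa\le2$, then $\Lambda=1$ and $s\ge cv^2n$.
\end{proof}

\subsection{Superpolynomially small exceptional proportions}

The exponent in Theorem \ref{sharp} tends to $0$ as $\alpha$ grows. This is not an artefact of the construction.

\begin{theo}\label{local}
There is an absolute constant $C_1$ with the following property. Let $17\le\ell\le p$, assume that all sets of size $\ell$ are good, and let
\begin{equation}\label{range2}
1\le k\le\frac{b^2p}{\|X\|^2}\ p^{-C_1\kappa^2\ell^{-1/4}}\ \ell^{-C_1\kappa^2\log\ell}.
\end{equation}
Then all but a proportion $11/p$ of the sets $T$ of size $k$ satisfy $\|h_T\|_1\le\frac14\|h\|_1$ for all $h\in\Ker X$.

If $X$ satisfies weak-RIP$(s,a,b,\eta)$ with $s\ge\ell$ and $\eta<p^{-\ell}$, then all sets of size $\ell$ are good and $b^2p/\|X\|^2\ge s/2$.
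\end{theo}

For fixed $\kappa$, $s\to\infty$ and $\eta=p^{-\omega(1)}$, letting $\ell\to\infty$ slowly gives exact recovery on most supports of size $sp^{-o(1)}$. For $\ell\approx\log^4p$, the loss is only $\exp(C\kappa^2(\log\log p)^2)$.

\begin{proof}
Rescale so that $b=1$. Put $G=I-X^tX$ and $\gamma=1-1/(2\kappa^2)\in[1/2,1)$. Principal submatrices of $G$ of order at most $\ell$ have norm at most $\gamma$. Let $d\ge2$ be the largest integer with $4d^2+1\le\ell$. Each row of $G$ then has fewer than $4d^2$ entries of modulus greater than $1/(2d)$.

\emph{Step 1: an approximate inverse.} We use iterated truncation, in the spirit of \cite{CT}. Fix $i$ and let $x^0=e_i$. Obtain $x^{\nu+1}$ from $Gx^\nu$ by setting to zero the entries of modulus at most $\gamma^{\nu+1}/\sqrt d$.

We claim that $x^\nu$ has at most $d$ nonzero entries and that $\|x^\nu\|_2\le\gamma^\nu$. Indeed, if this holds for $\nu$, then any $d$ entries of $Gx^\nu$ have Euclidean norm at most $\gamma^{\nu+1}$. So fewer than $d$ entries survive, and the claim holds for $\nu+1$.

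In particular $\|x^\nu\|_1\le\sqrt d\,\gamma^\nu$. Thus $x_j^{\nu+1}\ne0$ forces $|G_{jj'}|>\gamma/d\ge1/(2d)$ for some $j'$ in the support of $x^\nu$. Let $R_\nu$ be the matrix whose $i$th column is $x^\nu$. It has at most $(4d^2)^\nu$ nonzero entries in each row, and its columns have norm at most $1$. By Cauchy--Schwarz, $\|R_\nu\|\le(2d)^\nu$.

Let $N=\lceil\kappa^2\log d\rceil$, so that $\gamma^N\le d^{-1/2}$, and put $Q=I-X^tX\sum_{\nu<N}R_\nu$. Then
\[
Qe_i=x^N+\sum_{\nu<N}(Gx^\nu-x^{\nu+1}).
\]
The entries of $Q$ are therefore bounded by $\mu_0=3\kappa^2/\sqrt d$. Its rows have norm at most $1+\|X\|(2d)^N\le K$, where $K=2\kappa\|X\|(2d)^N$. Moreover, $\la z,h\ra=\la Qz,h\ra$ for all $z$ and all $h\in\Ker X$.

\emph{Step 2: sampling.} Let $\rho=k/p$ and $H=\{h\in\Ker X:\|h\|_1\le1\}$. Let $V$ and $\xi$ be as in Lemma \ref{thin}, with $T=[p]$, and put $\lambda=16\log p$. That lemma gives
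\begin{align*}
\E\exp\Big(\lambda\big(\sup_H\|h_V\|_1-\rho\big)\Big)&\le\E e^{2\lambda\|Q\xi\|_\infty}
\le2\sum_j\prod_i\Big(1+\rho\big(\cosh(2\lambda Q_{ji})-1\big)\Big)\\
&\le2p\exp\big(\rho K^2\mu_0^{-2}p^{32\mu_0}\big),
\end{align*}
where we used $\cosh(2\lambda x)-1\le(x/\mu_0)^2e^{2\lambda\mu_0}$ for $|x|\le\mu_0$. If $C_1$ is large enough, \eqref{range2} implies $\rho\le1/8$ and $\rho K^2\mu_0^{-2}p^{32\mu_0}\le1$. Markov's inequality gives $\bP(\sup_H\|h_V\|_1>1/4)\le2e/p$, and \eqref{transfer} proves the first assertion.

For the second, a given set of size $\ell$ lies in a proportion at least $p^{-\ell}$ of the sets of size $s$, so it is good. Next, cover $[p]$ by $\lceil p/s\rceil$ sets of size $s$ and apply a uniform random permutation. With positive probability all these sets become good. Hence $\|X\|^2\le\lceil p/s\rceil b^2\le2b^2p/s$.
\end{proof}

\section{Conclusion}
The weak RIP is by itself a sufficient condition for stable recovery by Basis Pursuit on most supports, with arbitrary signs. Every estimate on the conditioning of random submatrices with exceptional proportion $o(s/p)$ can thus be fed into Theorem \ref{main}. For $\eta=p^{-\alpha}$ with $\alpha\ge1$ fixed, the cost is a power of $s/p$ whose exponent has order exactly $(\kappa-1)^2$. We have not determined the best dependence of this exponent on $\alpha$, for which Theorems \ref{sharp} and \ref{local} leave a gap.

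\appendix

\section{Technical lemm\ae}

\subsection{Some Gaussian estimates}

\subsubsection{Odd Lipschitz maps}
Part (ii) of the next lemma is the Maurey--Pisier argument \cite{Pi}. It involves the average norm of the derivative, which can be much smaller than the Lipschitz constant.

\begin{lemm}\label{gauss}
Let $H\subset\R^d$ be bounded, let $A\in\R^{d\times p}$, and let $f:\R^p\to\R^d$ be odd and $\Lambda$-Lipschitz. Then
\begin{enumerate}
\item[(i)] $\E\sup_H|\la Ag,h\ra|\le\|A\|\,w(H)$;
\item[(ii)] $\E\sup_H|\la f(g),h\ra|\le\frac\pi2\,\E\|Df(g)\|\ w(H)$;
\item[(iii)] $\bP\big(|f_j(g)|\ge\lambda\text{ for all }j\big)\le\big(2e^{-\lambda^2/(2\Lambda^2)}\big)^d$ for $\lambda>0$.
\end{enumerate}
\end{lemm}

\begin{proof}
(i) Adding an independent centered Gaussian vector to $Ag$ produces a Gaussian vector with covariance $\|A\|^2I$. Apply Jensen's inequality.

(ii) Let $g'$ be an independent copy of $g$. Put $g_\theta=g\sin\theta+g'\cos\theta$ and $\dot g_\theta=g\cos\theta-g'\sin\theta$. These are independent standard Gaussian vectors. By the theorems of Rademacher and Fubini, almost surely
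\[
f(g)-f(g')=\int_0^{\pi/2}Df(g_\theta)\dot g_\theta\,d\theta .
\]
Since $\E f(g')=0$, Jensen's inequality bounds the left-hand side of (ii) by $\frac\pi2\E\sup_H|\la Df(g)g',h\ra|$. Apply (i) conditionally on $g$.

(iii) On this event, $\la\varepsilon,f(g)\ra\ge\lambda d$ for some $\varepsilon\in\{\pm1\}^d$. Each of these $2^d$ functions of $g$ is centered and $\Lambda\sqrt d$-Lipschitz. Apply Gaussian concentration and a union bound.
\end{proof}

\subsubsection{Thinning}

\begin{lemm}\label{thin}
Let $V$ be a $\rho$-random subset of a fixed set $T\subset[p]$. Let $\xi_j=\varepsilon_j1_{\{j\in V\}}$, with independent uniform signs $\varepsilon_j$. For bounded $H\subset\R^p$ and convex nondecreasing $\Phi$,
\[
\E\,\Phi\Big(\sup_H\|h_V\|_1-\rho\rad(H)\Big)\le\E\,\Phi\Big(2\sup_H\la\xi,h\ra\Big).
\]
If $\rho\le1/2$, then $\E\sup_H\la\xi,h\ra\le C\,w(P_TH)/\sqrt{\log(1/\rho)}$.
\end{lemm}

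\begin{proof}
The argument of $\Phi$ on the left is at most $\sup_H\sum_{j\in T}(1_{\{j\in V\}}-\rho)|h_j|$. By symmetrization, the left-hand side is at most $\E\,\Phi(2\sup_H\sum_j\xi_j|h_j|)$. The contraction principle \cite[proof of Theorem 4.12]{LT} states that
\[
\E\,\Psi\Big(\sup_H\sum_j\varepsilon_j\varphi_j(h_j)\Big)\le\E\,\Psi\Big(\sup_H\sum_j\varepsilon_jh_j\Big)
\]
for convex nondecreasing $\Psi$ and $1$-Lipschitz functions $\varphi_j$ vanishing at $0$. Applied conditionally on $V$, with sums over $j\in V$, it removes the absolute values.

Let $u$ satisfy $\bP(|g_1|>u)=\rho$, so that $u\ge c\sqrt{\log(1/\rho)}$. We may take $\xi_j=\operatorname{sign}(g_j)1_{\{|g_j|>u\}}$ for $j\in T$. Then $\E[g_T\mid\xi]=u'\xi$ for some $u'\ge u$, and Jensen's inequality concludes.
\end{proof}

\subsection{From uniform sets to dependent sets}

\subsubsection{A comparison lemma}
The next lemma is a variant of the theorem of Park and Pham on selector processes \cite{PP}. The proof uses their minimal fragments, together with the truncation of weights of Bednorz, Martynek and Meller \cite{BMM}. We need the hypothesis on $S$ to be imposed only on subsets of members of $\mathcal F$.

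\begin{lemm}\label{fragment}
Let $\theta\in(0,1)$, $m\ge2$, and let $V$ be a $(1/m)$-random subset of $[p]$. Let $\mathcal F$ be a family of subsets of $[p]$, each $I\in\mathcal F$ carrying a probability measure $\omega_I$. Assume that, with probability at least $1/2$,
\begin{equation}\label{poor}
\omega_I(V\cap I)<1-\theta\qquad\text{for all }I\in\mathcal F .
\end{equation}
Let $S$ be a random set with $\bP(U\subset S)\le q^{|U|}$ for every subset $U$ of a member of $\mathcal F$. Then
\[
\bP(S\text{ contains a member of }\mathcal F)\le9qm/\theta .
\]
\end{lemm}

\begin{proof}
For $I\in\mathcal F$, $W\subset[p]$ and $u\in[0,1]$, put
\[
\phi_{I,W}(u)=\sum_{j\in I\cap W}\min\{\omega_I(j),u\}-(1-\theta)\sum_{j\in I}\min\{\omega_I(j),u\}.
\]
Call $W$ \emph{poor} if \eqref{poor} holds with $V=W$. In that case $\phi_{I,W}(0)=0>\phi_{I,W}(1)$. Let $u(I,W)$ be the largest $u$ with $\phi_{I,W}(u)\ge0$, and set
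\[
J(I,W)=\{j\in I:\omega_I(j)>u(I,W)\},\qquad F(I,W)=J(I,W)\setminus W .
\]
The function $\phi_{I,W}$ is piecewise linear, and its right derivative at $u(I,W)$ is negative. This derivative equals $\theta|J(I,W)|-|F(I,W)|$. Hence $|F(I,W)|>\theta|J(I,W)|$, and in particular $F(I,W)\neq\emptyset$.

Let $\mathcal U(W)$ be the family of inclusion-minimal sets among the $F(I,W)$, $I\in\mathcal F$. Every member of $\mathcal F$ contains a member of $\mathcal U(W)$. The probability $P$ that we want to bound therefore satisfies
\begin{equation}\label{cover}
P\le\sum_{F\in\mathcal U(W)}q^{|F|}\qquad\text{for every poor }W .
\end{equation}

Fix $Z\subset[p]$ and $d\ge1$. We count the pairs $(W,F)$ with $W$ poor, $F\in\mathcal U(W)$, $|F|=d$ and $W\cup F=Z$. Such a pair is determined by $F$, since $W=Z\setminus F$. Suppose that $(W^*,F^*)$ is one of them, with $F^*=F(I^*,W^*)$. Write $u^*=u(I^*,W^*)$ and $J^*=J(I^*,W^*)$. Then $J^*\subset Z$ and $|J^*|<d/\theta$. All elements of $F^*$ have weight greater than $u^*$, so any other pair $(W,F)$ satisfies
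\[
\phi_{I^*,W}(u^*)\ge\phi_{I^*,Z}(u^*)-du^*=\phi_{I^*,W^*}(u^*)\ge0 .
\]
Thus $u(I^*,W)\ge u^*$, whence $F(I^*,W)\subset J^*\setminus W\subset F$. By minimality, $F=F(I^*,W)\subset J^*$. So there are at most $\binom{|J^*|}d\le(e/\theta)^d$ pairs.

For each pair, $\bP(V=W)\le m^d\,\bP(V=Z)$. Multiplying \eqref{cover} by $\bP(V=W)$ and summing over poor $W$ gives
\[
P/2\le\sum_{d\ge1}x^d,\qquad x=eqm/\theta .
\]
This yields $P\le3x$ if $x\le1/3$, and the same bound is trivial otherwise.
\end{proof}

\subsubsection{The largest singular value}

\begin{lemm}\label{top}
Let $B$ be a matrix with $p$ columns, each of norm at most $K$. Assume that $\|B_V\|\le K$ with probability at least $1/2$ for a $(1/m)$-random set $V$. Let $S$ be a random set with $\bP(U\subset S)\le q^{|U|}$ whenever $\|B_U\|\le3K$. Then $\bP(\|B_S\|>2K)\le18qm$.
\end{lemm}

\begin{proof}
Let $\mathcal F$ consist of the inclusion-minimal sets $I$ with $\|B_I\|>2K$. Appending a column increases the squared norm by at most $K^2$, so these sets satisfy $\|B_I\|\le3K$. For each of them, choose a unit vector $z$ with $\sum_{j\in I}\la B_j,z\ra^2>4K^2$, and let $\omega_I(j)$ be proportional to $\la B_j,z\ra^2$. If $\|B_V\|\le K$, then $\omega_I(V\cap I)<1/4$ for all $I$. Apply Lemma \ref{fragment} with $\theta=1/2$.
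\end{proof}

\subsection{Bounding Gaussian widths}\label{widths}
In this section $a=1$, $b=\kappa$, and $m\ge2$ is an integer. We assume the following.
\begin{enumerate}
\item[(H)] All columns of $X$ have norm at most $\kappa$, and a $(2/m)$-random set of columns is good with probability at least $1-1/(8m)$.
\end{enumerate}
The bounds below involve neither the dimensions of $X$ nor $\|X\|$.

\subsubsection{All coordinates}

\begin{prop}\label{global}
Under {\rm(H)}, every bounded $H\subset\R^p$ satisfies
\[
w(H)\le C\kappa\sqrt{\log(\kappa m)}\,\rad(H)+2\pi\,w(XH).
\]
\end{prop}

\begin{proof}
Let $q=1/(4000\kappa^2m)$ and $\lambda=7\kappa\sqrt{2\log(2/q)}$.

\emph{Step 1: a decomposition.} For $z\in\R^p$, define
\[
r(z)=\operatorname*{argmin}_{x\in\R^p}\ \tfrac12\|x-z\|_2^2+8\|Xx\|_2^2+\lambda\|x\|_1,\qquad y(z)=16Xr(z).
\]
Both maps are odd. The optimality condition reads
\begin{equation}\label{kkt}
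z=r(z)+X^ty(z)+v(z),
\end{equation}
where $v(z)$ is a subgradient of $\lambda\|\cdot\|_1$ at $r(z)$. In particular $\|v(z)\|_\infty\le\lambda$. Put $\Delta=r(z')-r(z)$. By monotonicity of the subdifferential,
\begin{equation}\label{mono}
\|\Delta\|_2^2+16\|X\Delta\|_2^2\le\|z'-z\|_2\|\Delta\|_2 .
\end{equation}
Hence $r$ is $1$-Lipschitz. Also $16\|X\Delta\|_2^2\le\|z'-z\|_2^2/4$, so $y$ is $2$-Lipschitz. Let
\[
f(z)=z-X^ty(z)=r(z)+v(z),\qquad S(z)=\{j:|f_j(z)|\ge\lambda\}.
\]
The support of $r(z)$ lies in $S(z)$. By continuity of $f$, so does the support of $r(z')$ for $z'$ close to $z$.

\emph{Step 2: the active set is well conditioned.} Write $S=S(g)$. If $\|X_U\|\le3\kappa$, then $(f_j)_{j\in U}$ is odd and $7\kappa$-Lipschitz. Lemma \ref{gauss}(iii) gives $\bP(U\subset S)\le q^{|U|}$ for all such $U$. By (H), a $(1/m)$-random set $V$ is good with probability at least $1/2$. Lemma \ref{top} therefore gives
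\[
\bP(\|X_S\|>2\kappa)\le18qm .
\]

Let $\mathcal F$ consist of the sets $I$ with $\|X_I\|\le2\kappa$ which support a unit vector $x$ with $\|Xx\|_2<1/2$. Choose one such $x$ for each $I$, and put $\omega_I(j)=x_j^2$ and $\theta=1/(36\kappa^2)$. If $V$ were good and $\omega_I(V\cap I)\ge1-\theta$, we would have
\[
\sqrt{35/36}\le\|x_V\|_2\le\|Xx_V\|_2\le\|Xx\|_2+2\kappa\sqrt\theta<5/6,
\]
which is false. So \eqref{poor} holds for every good $V$, and Lemma \ref{fragment} gives $\bP(S\in\mathcal F)\le324\kappa^2qm$. Altogether, with probability at least $1-342\kappa^2qm\ge9/10$,
\[
\|Xx\|_2\ge\tfrac12\|x\|_2\qquad\text{for all $x$ supported on }S .
\]

\emph{Step 3: contraction.} On this event, \eqref{mono} gives $\|r(z')-r(g)\|_2\le\|z'-g\|_2/5$ for $z'$ close to $g$. Since $\|Dr\|\le1$ almost everywhere,
\[
\tfrac\pi2\,\E\|Dr(g)\|\le\tfrac\pi2\big(\tfrac15+\tfrac1{10}\big)\le\tfrac12 .
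\]
Take $z=g$ in \eqref{kkt}, and apply Lemma \ref{gauss}(ii) to $r$ and to $y$. We obtain
\[
w(H)\le\tfrac12w(H)+\pi\,w(XH)+\lambda\rad(H),
\]
and the result follows.
\end{proof}

\subsubsection{A random set of coordinates}
Restricting to a random set of coordinates replaces the factor $\kappa$ by $\kappa-1$. This is the source of the sharp exponent in Theorem \ref{main}.

\begin{prop}\label{restricted}
Under {\rm(H)}, with probability at least $3/4$, a $(1/m)$-random set $T$ satisfies
\[
w(P_TH)\le C(\kappa-1)\sqrt{\log(\kappa m)}\,\rad(H)+C\,w(XH)
\]
for all bounded $H\subset\R^p$ simultaneously.
\end{prop}

\begin{proof}
If $\kappa\ge2$, this follows from $w(P_TH)\le w(H)$ and Proposition \ref{global}. Assume $\kappa<2$, and put $G=X^tX-I$ and $\epsilon=\kappa^2-1\le3(\kappa-1)$. Every good set $W$ satisfies $\|P_WGP_W\|\le\epsilon$.

Color the elements of $[p]$ uniformly with $m$ colors, independently of each other and of $T$. Let $V_1,\dots,V_m$ be the color classes. By (H), all the sets $T\cup V_i$ are good with probability at least $7/8$. By Markov's inequality, with probability at least $3/4$ the set $T$ is such that this event has conditional probability at least $1/2$.

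Fix such a $T$, and let $A=GP_T$. Then $T$ is good, and there is a coloring with $\|P_{V_i}A\|\le\epsilon$ for all $i$. So the rows of $A$ have norm at most $\epsilon$, and $\|A\|\le\epsilon\sqrt m$. Moreover, $V_1$ is $(1/m)$-random and $\bP(\|P_{V_1}A\|\le\epsilon)\ge1/2$. Since $P_T=X^tXP_T-A$, Lemma \ref{gauss}(i) gives
\begin{equation}\label{split}
w(P_TH)\le\kappa\,w(XH)+\E\sup_H|\la Ag,h\ra| .
\end{equation}
If $\epsilon=0$, then $A=0$ and we are done.

Otherwise, let $q=m^{-2}$, $\lambda=3\epsilon\sqrt{2\log(2/q)}$ and $S(z)=\{j:|(Az)_j|\ge\lambda\}$. By Lemma \ref{gauss}(iii), $\bP(U\subset S(g))\le q^{|U|}$ whenever $\|P_UA\|\le3\epsilon$. Lemma \ref{top}, applied to $B=A^t$, yields
\[
\E\|P_{S(g)}A\|\le2\epsilon+\frac{18}m\,\epsilon\sqrt m\le20\epsilon .
\]
Define $r_j(z)=\operatorname{sign}((Az)_j)\,(|(Az)_j|-\lambda)_+$. The map $r$ is odd and Lipschitz. It satisfies $\|Az-r(z)\|_\infty\le\lambda$, and $\|Dr(z)\|\le\|P_{S(z)}A\|$ almost everywhere. By Lemma \ref{gauss}(ii),
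\[
\E\sup_H|\la Ag,h\ra|\le\lambda\rad(H)+10\pi\epsilon\,w(H).
\]
Insert this in \eqref{split} and bound $w(H)$ by Proposition \ref{global}.
\end{proof}

\end{document}
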